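\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sg}{\mathcal{S}_g}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\td}{\widetilde{\delta}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\\}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}

\title{Detection of successive groups along a rough Gaussian curve:\\ rates of the fused estimator and a barrier\\ for deterministic convex penalties}
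\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear model whose successive groups of explanatory variables are local averages of a multivariate Gaussian curve of H\"older exponent $H\in(0,1)$. There are at least $n^{1/2}$ groups, and the coefficients change a fixed number of times, at separated places. For the least squares and quantile loss functions, the $L_1$ error of the fused group estimator is shown to be at least of order $n^{-1/(2+2\min(H,1-H))}$, simultaneously for all values of the tuning parameter. This rate is attained up to a logarithmic factor when $H\le1/2$. When $H>1/2$, it is attained with the Euclidean group norm under a non-degeneracy condition. The rate is slowest, $n^{-1/3}$, for Brownian-type curves. We also prove that no deterministic convex penalty has a better rate uniformly in the location of a change. In contrast, a simple merging of the fused estimate recovers the number of changes and has the rate $(n^{-1}\log n)^{1/2}$ for every $H$.
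\end{abstract}

\section{Introduction}

The aim of this paper is to determine how accurately a fused penalty estimates successive groups of coefficients when the groups are consecutive records of a continuous signal. The question comes from \cite{CMW}. They consider a linear model with $g$ ordered groups of variables, where $g$ may be of the order of the sample size $n$, and they penalize the differences between successive groups. For the least squares (LS) and quantile losses, their goals are an $L_1$ estimation error of order $b_n=(n^{-1}\log n)^{1/2}$ and the identification of the changes. Their assumptions require a well-conditioned design. In their application, however, the groups are hourly records of temperature and humidity. For such data, more groups means finer sampling of the same curves, and neighbouring groups become collinear. We ask whether the two goals can be reached in this situation.

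Let us first review the related work. Fusion penalties were introduced for regression on signals by \cite{LF} and developed by \cite{TSRZK}. Their theory mostly concerns the identity design, as in \cite{RW}, \cite{LSRT} and \cite{GLCS}, or designs with a restricted isometry property, as in \cite{WMYR}. For functional covariates, \cite{JWZ} give upper bounds for estimators with sparse derivatives, and \cite{GABP} propose a Bayesian method for step coefficient functions. The role of the roughness of the curves is studied by \cite{MS} and \cite{KPS} for points of impact, which are atoms of the coefficient and not jumps. In inverse regression with a bounded convolution kernel, \cite{BBM} locate jumps at the rate $n^{-1/2}$ by non-convex least squares.

The closest results on convex methods concern the recovery of sparse measures. \cite{CF} and \cite{ACG} derive localization bounds from dual certificates. \cite{DP} prove that, for smooth kernels and under a non-degeneracy condition, locations and amplitudes are recovered with an error proportional to the noise level. Their argument needs twice differentiable features. Here the features are the primitives of the curves, which are differentiable only once. Limits of whole families of penalties are known in sparse regression: see \cite{ZWJ} for separable penalties and \cite{CM} for convex penalties with independent Gaussian covariates.

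In the present paper the curves are Gaussian, with H\"older exponent $H\in(0,1)$ in the sense of Assumptions (A1) and (A2) below. The coefficients have a fixed number of separated changes, and $g\ge n^{1/2}$. The answer is governed by
\begin{equation}\label{vn}
v_n=n^{-1/(2+2H_*)},\qquad H_*=\min(H,1-H).
\end{equation}
For both loss functions we prove the following.
\begin{enumerate}
\item The $L_1$ error of the fused group estimator is at least of order $v_n$, even if the tuning parameter is chosen with knowledge of the data and of the true coefficients.
\item The order $v_n$ is attained up to a logarithmic factor if $H\le1/2$. If $H>1/2$, it is attained with the Euclidean group norm, under a condition of the type used by \cite{DP}.
\item No deterministic convex penalty improves on $v_n$ uniformly over a short interval of locations of one change, even if everything else is known.
\item Merging each cluster of estimated changes into one change gives the correct number of changes and the rate $b_n$, without knowledge of $H$.
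\end{enumerate}
Convex penalization thus loses a power of $n$, and the loss is not monotone in $H$. It is largest for curves as rough as Brownian motion. We are not aware of an earlier appearance of the rate \eqref{vn}, or of a lower bound over convex penalties in this model.

Section \ref{sec:model} presents the model and the assumptions. Section \ref{sec:est} defines the estimators and states the results, which are proved in Section \ref{sec:proofs}.

\section{Model}\label{sec:model}

We begin with the notation. Limits are taken as $n\to\infty$. On $\R^p$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L_q$ norm, where $p$ and $q\ge1$ are fixed. For functions from $[0,1]$ to $\R^p$ we write $\ip{\phi}{\beta}=\int_0^1\phi(t)^\top\beta(t)\,dt$ and $\|\beta\|_1=\int_0^1\|\beta(t)\|_1\,dt$. The letter $C$ stands for positive constants, which may change from line to line and depend neither on $n$ nor on $g$. Throughout, $b_n=(n^{-1}\log n)^{1/2}$ and $v_n$ is given by \eqref{vn}, so that $v_n^{1+H_*}=n^{-1/2}$.

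Let $X_1,\dots,X_n$ be independent copies of a centered continuous Gaussian process $X:[0,1]\to\R^p$, whose law does not depend on $n$. Divide $[0,1]$ into $g=g_n$ periods $I_j=((j-1)/g,j/g]$, the point $0$ being added to $I_1$. The $j$th group of variables is the average $\mathbf X_{i,j}=g\int_{I_j}X_i(t)\,dt$, and
\begin{equation}\label{M}
Y_i=\sum_{j=1}^g\mathbf X_{i,j}^\top\boldsymbol\beta_j^0+\varepsilon_i,\qquad i=1,\dots,n .
\end{equation}
We identify a parameter vector $(\boldsymbol\beta_1,\dots,\boldsymbol\beta_g)$ with the step function $\beta$ equal to $g\boldsymbol\beta_j$ on $I_j$, and we denote the space of these functions by $\Sg$. Then \eqref{M} reads $Y_i=\ip{X_i}{\beta^0}+\varepsilon_i$, and $\|\beta\|_1=\sum_j\|\boldsymbol\beta_j\|_1$ is the usual $L_1$ norm of the parameter vector. A difference between two successive groups is a jump of $\beta$ at a grid point $j/g$. We put
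\[
\TV(\beta)=g\sum_{j=2}^g\|\boldsymbol\beta_j-\boldsymbol\beta_{j-1}\|_q ,
\]
which is the sum of the $L_q$ norms of the jumps. If $\mu_\beta$ is the vector measure formed by the jumps and $W(t)=\int_t^1X(x)\,dx$, then
\begin{equation}\label{parts}
\beta(t)=\beta(0)+\mu_\beta([0,t)),\qquad \ip{X}{\beta}=\beta(0)^\top W(0)+\int W^\top d\mu_\beta .
\end{equation}
Finally, let $R(t,x)=\E[X(t)X(x)^\top]$, $R\delta(t)=\int_0^1R(t,x)\delta(x)\,dx$ and $\|\delta\|_R^2=\ip{R\delta}{\delta}$. Thus $\|\delta\|_R^2$ is the variance of $\ip{X}{\delta}$.

\bigskip
\noindent\textbf{Assumptions}\\
The first two assumptions concern the design, for some $H\in(0,1)$. For a smooth compactly supported function $\phi$ with Fourier transform $\mathcal F\phi$, put $[\phi]^2=\int_\R|\omega|^{1+2H}|\mathcal F\phi(\omega)|^2d\omega$.
\begin{description}
\item[(A1)] For all $t,t',x$, we have $\E|X(t)-X(t')|^2\le C|t-t'|^{2H}$ and $|R(t,x)-R(t',x)|\le C|t-t'|^{\min(2H,1)}$.
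\item[(A2)] For all $\phi\in C_c^\infty((0,1),\R^p)$ and all bounded measurable $\delta$, we have $|\ip{\phi}{\delta}|\le C[\phi]\,\|\delta\|_R$.
\item[(A3)] The function $\beta^0\in\Sg$ has $s\ge1$ jumps $\Delta_1,\dots,\Delta_s\ne0$, at the points $t_1<\dots<t_s$. The number $s$ and the vectors $\Delta_k$ are fixed. The locations may depend on $n$, but $t_{k+1}-t_k\ge8\kappa$ for $0\le k\le s$, where $t_0=0$, $t_{s+1}=1$ and $\kappa>0$ is fixed.
\item[(A4)] The errors are i.i.d., with a fixed law, and independent of the curves. One of the following two frameworks holds.

\emph{LS:} the loss is $\ell(x)=x^2/2$, with $\E\varepsilon_1=0$ and $0<\E\varepsilon_1^2<\infty$.

\emph{Quantile:} the loss is $\ell(x)=x(\tau-\ind_{\{x<0\}})$, with $0<\tau<1$. The distribution function $F$ of the errors satisfies $F(0)=\tau$ and has a bounded density $f$, which is continuous and positive at $0$.
\end{description}

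Assumption (A1) says that the curves have at least the regularity $H$. Note that $\min(2H,1)=H+H_*$. Assumption (A2) says that they have no more regularity than this. By the Riesz theorem, it means that $\phi$ belongs to the Cameron--Martin space of $X$, with norm at most $C[\phi]$. The covariance matrix of the $gp$ regressors then has largest eigenvalue of order $g$ and smallest eigenvalue $O(g^{-2H})$. The setting is therefore outside that of \cite{CMW}, and none of their results is used. Assumption (A3) keeps the changes of the coefficient function fixed while the sampling becomes finer. No moment of the errors is needed in the quantile framework.

\medskip
\noindent\textbf{Examples.} Assumptions (A1) and (A2) hold if the coordinates of $X$ are independent fractional Brownian motions of index $H$. They also hold for independent stationary Mat\'ern processes, with spectral density $(1+\omega^2)^{-H-1/2}$, and for invertible linear mixtures of such coordinates. For $H=1/2$ these are Brownian motion and the Ornstein--Uhlenbeck process. Here (A1) is read from the covariance, and (A2) is the Cauchy--Schwarz inequality in the spectral representation. One uses $\phi(0)=0$ in the first case and $\int|\phi|^2\le C[\phi]^2$ in the second.

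\section{Estimation methods}\label{sec:est}

For $\lambda\ge0$, a fused group estimator $\hb_\lambda$ is any minimizer over $\Sg$ of
\begin{equation}\label{fused}
\frac1n\sum_{i=1}^n\ell\big(Y_i-\ip{X_i}{\beta}\big)+\lambda\,\TV(\beta).
\end{equation}
Up to the scaling of $\lambda$, this is the estimator of \cite{CMW}. All results below hold for every minimizer and in both frameworks of (A4). We write $d_t=\min_{1\le k\le s}|t-t_k|$ for the distance to the nearest true change.

\subsection{\textit{Convergence rates of the fused group estimator}}

The first result needs no condition on $g$, on $q$, or on the directions of the jumps.

\begin{theorem}\label{th:up}
Under Assumptions (A1)--(A4), if $b_n\le\lambda_n\le1/\log n$, then $\hd=\hb_{\lambda_n}-\beta^0$ satisfies
\[
\|\hd\|_R=O_\PP(\lambda_n),\qquad \sup_t\,d_t^{1+H}|\hd(t)|=O_\PP(\lambda_n),\qquad \|\hd\|_1=O_\PP\big(\lambda_n^{1/(1+H)}\big).
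\]
In particular, if $H\le1/2$ and $\lambda_n=b_n$, then $\|\hd\|_1=O_\PP\big(v_n(\log n)^{1/(2+2H)}\big)$.
\end{theorem}

For $H>1/2$, a larger tuning parameter can give a better $L_1$ rate. We use a version of the non-degenerate source condition of \cite{DP}. It concerns only the covariance and the true changes.
\begin{description}
\item[(A5)] The covariance $R$ is continuously differentiable on $[0,1]^2$. There are $a_0,\dots,a_s\in\R^p$ and $\gamma_1,\dots,\gamma_s\in\R$, bounded in $n$, such that
\[
\zeta=\sum_{k=0}^sa_k^\top W(t_k)+\sum_{k=1}^s\gamma_k\Delta_k^\top X(t_k),\qquad \eta(t)=\E[\zeta W(t)]
\]
satisfy $\eta(0)=0$, $\eta(t_k)=\Delta_k/|\Delta_k|$ for $1\le k\le s$, and $|\eta(t)|\le1-d_t^2/C$ for all $t$.
\end{description}

\begin{theorem}\label{th:smooth}
Under Assumptions (A1)--(A5), if $H>1/2$, $q=2$, $g\ge n^{1/2}$ and $\lambda_n=v_n$, then
\[
\|\hb_{\lambda_n}-\beta^0\|_1=O_\PP(v_n)=O_\PP\big(n^{-1/(4-2H)}\big).
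\]
\end{theorem}

\noindent\textbf{Example.} Let $p=s=1$ and $\Delta_1>0$, and let $X$ be a Mat\'ern process with $H>1/2$. Its covariance $R(t,x)=R_0(t-x)$ is continuously differentiable and strictly decreasing in $|t-x|$. For $t_1=1/2$, take $\zeta=a\{2W(1/2)-W(0)\}$ with $a>0$. Then
\[
\eta'(1/2+y)=-a\int_0^{1/2}\{R_0(y-x)-R_0(y+x)\}\,dx
\]
is odd in $y$ and has the sign of $-y$. Hence $\eta(0)=\eta(1)=0$ and $\eta$ has a unique maximum at $1/2$, where $\eta''=-2a\{R_0(0)-R_0(1/2)\}<0$. So (A5) holds for the right $a$.

It also holds uniformly for $t_1$ in a neighbourhood of $1/2$. Indeed, $W(0)$, $W(t_1)$ and $X(t_1)$ are linearly independent by (A2). The equations $\eta(0)=0$, $\eta(t_1)=1$, $\eta'(t_1)=0$ therefore have a unique solution $\eta$, which depends continuously on $t_1$ in the $C^2$ norm. The example extends to any $p$ when the coordinates of $X$ are i.i.d.

\subsection{\textit{Lower bounds}}

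The next theorem holds at every parameter satisfying (A3), and for the whole solution path at once. It therefore covers every data-driven choice of $\lambda$.

\begin{theorem}\label{th:low}
Under Assumptions (A1)--(A4), if $g\ge n^{1/2}$, then for every $\alpha>0$ there exists $c>0$ such that
\[
\limsup_{n\to\infty}\PP\Big[\|\hb_\lambda-\beta^0\|_1\le cv_n\ \text{for some $\lambda\ge0$ and some minimizer }\hb_\lambda\Big]\le\alpha .
\]
\end{theorem}

\begin{remark}
The exponent has the following informal explanation. Spreading a jump over a width $h$ leaves the penalty unchanged. It can gain $n^{-1/2}h^{1+H}$ from the noise, and it costs $h^{2+2H}$ in fit. These two terms balance at $h=n^{-1/(2+2H)}$. Under (A5), the shrinkage adds a cost $\lambda h^2$, but it also creates a bias of order $\lambda$. The choice $\lambda=h$ leads to $h=n^{-1/(4-2H)}$. The smaller of the two widths is $v_n$.
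\end{remark}

One could hope to avoid this loss with another penalty. Let $P_n:\Sg\to(-\infty,\infty]$ be any proper, lower semicontinuous, convex function, and consider
\begin{equation}\label{convex}
\frac1n\sum_{i=1}^n\ell\big(Y_i-\ip{X_i}{\beta}\big)+P_n(\beta).
\end{equation}
Fix $\kappa'\in(0,\kappa]$ and let $\mathcal T_n$ be the set of grid points in $[t_1,t_1+\kappa']$. For $t\in\mathcal T_n$, let $\beta^{(t)}$ be obtained from $\beta^0$ by moving its first jump to $t$. Let $\PP_t$ be the law of the data when $\beta^{(t)}$ is the true parameter.

\begin{theorem}\label{th:barrier}
Under Assumptions (A1)--(A4), if $g\ge n^{1/2}$, then for every $\alpha>0$ there exists $c>0$ such that, for every deterministic sequence $(P_n)$ of such penalties,
\[
\limsup_{n\to\infty}\ \min_{t\in\mathcal T_n}\PP_t\Big[\text{some minimizer $\beta$ of \eqref{convex} satisfies }\|\beta-\beta^{(t)}\|_1\le cv_n\Big]\le\alpha .
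\]
\end{theorem}

\begin{remark}
The penalty may depend on $R$, on the error law and on $\beta^0$, so that $t$ is the only unknown. The theorem covers the LASSO, the sparse and weighted fused penalties, spline penalties and convex constraints. It does not cover penalties built from the data, such as adaptive weights.

Since (A3) lets the locations vary with $n$, Theorem \ref{th:up} holds uniformly in $t\in\mathcal T_n$. So does Theorem \ref{th:smooth}, when (A5) holds uniformly in $t$. In these cases the fused penalty has the best exponent among deterministic convex penalties. We do not know whether the logarithm can be removed for $H\le1/2$, or what the exact rate is for $H>1/2$ when (A5) fails.
\end{remark}

\subsection{\textit{The merged estimator}}

The fused estimator spreads each jump, but it estimates accurately the integral of $\beta^0$ across the jump. We therefore replace each cluster of jumps by one jump which preserves this integral. Similar ideas are used by \cite{LSRT} to filter change-points and by \cite{KHB} to combine neighbouring peaks.

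Let $\hb=\hb_{b_n}$ and $l_n=n^{-1/5}$. The merged estimator $\check\beta$ is defined in three steps.
\begin{enumerate}
\item Mark the grid points $t\in[l_n,1-l_n]$ such that $|\hb(t+l_n)-\hb(t-l_n)|>1/\log n$. Split the marked points into clusters at the gaps longer than $4l_n$. Let $\check s$ be the number of clusters and $y_k$ the first point of the $k$th cluster.
\item With $y_0=0$ and $y_{\check s+1}=1$, put $z_k=(y_k+y_{k+1})/2$. For $1\le k\le\check s$, let $\check t_k$ minimize, over the grid points $t\in[z_{k-1},z_k]$, the Euclidean norm of
\begin{equation}\label{area}
\int_{z_{k-1}}^{z_k}\hb(x)\,dx-(t-z_{k-1})\hb(z_{k-1})-(z_k-t)\hb(z_k).
\end{equation}
\item Let $\check\beta\in\Sg$ take the successive values $\hb(z_0),\dots,\hb(z_{\check s})$, with changes at $\check t_1,\dots,\check t_{\check s}$.
\end{enumerate}

\begin{theorem}\label{th:merge}
Under Assumptions (A1)--(A4), we have $\PP[\check s=s]\to1$ and
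\[
\max_k|\check t_k-t_k|=O_\PP(b_n),\qquad \|\check\beta-\beta^0\|_1=O_\PP(b_n).
\]
If moreover $gb_n\to0$, then $\check\beta$ and $\beta^0$ have exactly the same different successive groups, with probability tending to one.
\end{theorem}

\begin{remark}
(i) For Gaussian errors, a shift of $\beta^0$ by a constant of order $n^{-1/2}$ has bounded Kullback--Leibler divergence. The rate of $\check\beta$ is then optimal up to the factor $(\log n)^{1/2}$.

(ii) If $g\ge n^{1/2}$, the estimator $\hb_{b_n}$ has more than $s$ jumps with probability tending to one. Otherwise, by Theorem \ref{th:up}, it would have exactly one jump near each $t_k$ and would equal $\check\beta$. Theorems \ref{th:low} and \ref{th:merge} exclude this, because $b_n=o(v_n)$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. We often combine (A2) with the scaling relation
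\begin{equation}\label{scale}
[\phi((\cdot-t)/h)]=h^{-H}[\phi].
\end{equation}
In the LS framework put $\psi_i=\varepsilon_i$ and $f_0=1$. In the quantile framework put $\psi_i=\tau-\ind_{\{\varepsilon_i<0\}}$ and $f_0=f(0)$. For $\delta\in\Sg$, let
\[
L_n(\delta)=\frac1n\sum_{i=1}^n\{\ell(\varepsilon_i-\ip{X_i}{\delta})-\ell(\varepsilon_i)\},\qquad D(\delta)=\TV(\beta^0+\delta)-\TV(\beta^0).
\]
Then $\hb_\lambda-\beta^0$ minimizes the convex function $L_n+\lambda D$, which vanishes at $0$. We also put
\[
\xi=\frac1n\sum_{i=1}^n\psi_iX_i,\qquad \widehat\sigma^2=\frac1n\sum_{i=1}^n\psi_i^2 .
\]
Given the errors, $\xi$ has the law of $n^{-1/2}\widehat\sigma X$. For $0<r\le1/2$ and $0\le m\le1$, define
\[
\cC(r,m)=\{\delta\in\Sg:\ \|\delta\|_R\le r,\ D(\delta)\le m\}.
\]
We start with three lemmas. The first describes this set.

\begin{lemma}\label{lem:geo}
(i) For all $\delta\in\Sg$, we have $D(\delta)\ge-C\|\delta\|_R$.

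\noindent(ii) Every $\delta\in\cC(r,m)$ satisfies
\[
|\delta(t)|\le C\min\big(1,\,m+rd_t^{-1-H}\big),\qquad \|\delta\|_1\le C\big(m+r^{1/(1+H)}\big).
\]
Moreover, $|\int_x^{x'}\delta|\le C(m+r)$ whenever $d_x\ge\kappa$ and $d_{x'}\ge\kappa$.

\noindent(iii) We have $\E\sup_{\delta\in\cC(r,m)}|\ip{X}{\delta}|\le C\big(m+r\sqrt{\log(1/r)}\big)$.
\end{lemma}

\pf{Lemma \ref{lem:geo}}
Choose $e_k$ of norm one for the dual norm of $\|\cdot\|_q$, with $e_k^\top\Delta_k=\|\Delta_k\|_q$. For $0<h\le\kappa$, let $\eta_h=\sum_ke_k\chi((\cdot-t_k)/h)$ and $I(h)=\ip{\eta_h'}{\delta}$. Put $\beta=\beta^0+\delta$, and let $M(h)$ be the sum of the $L_q$ norms of the jumps of $\beta$ at the points $t$ with $d_t\ge h$. Integration by parts gives
\[
\TV(\beta^0)-I(h)=\int\eta_h^\top d\mu_\beta\le\TV(\beta)-M(h).
\]
Together with (A2) and \eqref{scale}, this yields
\begin{equation}\label{Mh}
0\le M(h)\le D(\delta)+I(h),\qquad |I(h)|\le Ch^{-1-H}\|\delta\|_R .
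\end{equation}
The choice $h=\kappa$ proves (i).

Let $\delta\in\cC(r,m)$, and let $z$ be the midpoint of $[t_k,t_{k+1}]$. By (A2), the average of $\delta$ with the weight $\chi((\cdot-z)/\kappa)$ has norm at most $Cr$. Take $t\in[t_k,t_{k+1}]$ with $d_t>0$. All points between $t$ and the support of this weight are at distance at least $d_t\wedge\kappa$ from the true changes. Hence
\begin{equation}\label{point}
|\delta(t)|\le C\{r+M(d_t\wedge\kappa)\}\le C\{r+m+|I(d_t\wedge\kappa)|\}.
\end{equation}
Also $|\delta|\le C$ everywhere, since $\TV(\delta)\le2\TV(\beta^0)+1$. This proves the first bound in (ii), and the second follows by integration. For the third, put $\chi_k=\chi((\cdot-t_k)/\kappa)$. We have $|\int\chi_k\delta|\le Cr$ by (A2), and the function $\ind_{[x,x']}-\sum_{k:\,t_k\in(x,x')}\chi_k$ vanishes where $d_t\le\kappa/2$. The first bound then applies.

For (iii), we first show that
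\begin{equation}\label{square}
\int_0^\kappa h^{1+2H}I(h)^2\,dh\le Cr^2 .
\end{equation}
Let $a$ be continuous with compact support in $(0,\kappa)$, and put $\phi=\int a(h)h^{1+H}\eta_h'\,dh/h$. Then
\[
|\omega|^{1+H}|\mathcal F\phi(\omega)|\le C\int|a(h)|\,|h\omega|^{2+H}|\mathcal F\chi(h\omega)|\,\frac{dh}h .
\]
Young's inequality on the multiplicative group $(0,\infty)$ gives $[\phi]^2\le C\int a^2\,dh/h$. By (A2), we get $|\int a(h)h^{1+H}I(h)\,dh/h|\le Cr(\int a^2\,dh/h)^{1/2}$, and \eqref{square} follows by duality.

Now put $\widetilde X=X-\sum_kX(t_k)\chi_k$. Then $|\ip{X-\widetilde X}{\delta}|\le Cr\sum_k|X(t_k)|$, and $\E|\widetilde X(t)|^2\le Cd_t^{2H}$ by (A1). Let $h_0=\kappa\wedge r^{1/(1+H)}$. By \eqref{Mh}, \eqref{point}, \eqref{square} and the Cauchy--Schwarz inequality,
\[
|\ip{\widetilde X}{\delta}|\le C\int_{d_t\le h_0}|\widetilde X|\,dt+C(m+r)\int_0^1|\widetilde X|\,dt+Cr\Big(\int_{h_0<d_t<\kappa}|\widetilde X|^2d_t^{-1-2H}\,dt\Big)^{1/2}.
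\]
The right-hand side does not depend on $\delta$. Its three terms have expectations at most $Cr$, $C(m+r)$ and $Cr\sqrt{\log(1/r)}$.
\fin

\begin{lemma}\label{lem:loss}
Let $r=r_n\to0$ and $m=m_n\le1$. There is a random variable $Z_n\ge0$ such that $\E Z_n\le Cn^{-1/2}\big(m+r\sqrt{\log(1/r)}\big)$ and, uniformly on $\cC(r,m)$,
\[
L_n(\delta)\ge\{f_0/2-o(1)\}\|\delta\|_R^2-Z_n .
\]
For deterministic $\delta_n$ with $\|\delta_n\|_R\to0$, we have $L_n(\delta_n)=\{f_0/2+o(1)\}\|\delta_n\|_R^2+O_\PP(n^{-1/2}\|\delta_n\|_R)$.
\end{lemma}

\pf{Lemma \ref{lem:loss}}
The variable $U=\ip{X}{\delta}$ is centered Gaussian with variance $\|\delta\|_R^2$. In the quantile framework, dominated convergence gives
\[
\E L_n(\delta)=\E\int_0^U\{F(x)-\tau\}\,dx=\{f_0/2+o(1)\}\|\delta\|_R^2 .
\]
The loss is $1$-Lipschitz, and an average of the $X_i$ with random signs has the law of $n^{-1/2}X$. By symmetrization and contraction, $\E\sup|L_n-\E L_n|\le Cn^{-1/2}\E\sup|\ip{X}{\delta}|$. Lemma \ref{lem:geo}(iii) bounds the last expectation.

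In the LS framework, $L_n(\delta)\ge n^{-1}\sum_i\ell_0(\ip{X_i}{\delta})-\ip{\xi}{\delta}$, where $\ell_0(x)=\int_0^{|x|}\min(y,1)\,dy$. The function $\ell_0$ is $1$-Lipschitz and $\E\ell_0(U)=\{1/2+o(1)\}\|\delta\|_R^2$, so the same argument applies to the first term. Lemma \ref{lem:geo}(iii) applies to the second term conditionally on the errors.

The last assertion follows from Chebyshev's inequality, since the variance of $L_n(\delta_n)$ is at most $C\|\delta_n\|_R^2/n$ in both frameworks.
\fin

The third lemma linearizes the score. Fix $K\ge1$ and put $w_n=n^{-1/2}/\log n$. We call a pair $(\delta,u)\in\Sg\times\R^n$ \emph{admissible} if $\|\delta\|_1\le Kv_n$ and, for every $i$,
\[
u_i\in\partial\ell(\varepsilon_i-\ip{X_i}{\delta}-\theta_i)\quad\text{for some }|\theta_i|\le w_n .
\]
Let $f_\delta=1$ in the LS framework and $f_\delta=\E f(\ip{X}{\delta})$ in the quantile framework. Then $0\le f_\delta\le C$, and $f_\delta\to f_0$ as $\|\delta\|_R\to0$. We define the score $G_u$ and the remainder $\cR=\cR_{\delta,u}$ by
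\begin{equation}\label{score}
G_u\equiv\frac1n\sum_{i=1}^nu_iX_i=\xi-f_\delta R\delta+\cR .
\end{equation}
By (A1),
\begin{equation}\label{bias}
|R\delta(t)|\le C\|\delta\|_1,\qquad |R\delta(t)-R\delta(t')|\le C\|\delta\|_1|t-t'|^{H+H_*}.
\end{equation}

\begin{lemma}\label{lem:score}
Let $\sup$ denote the supremum over the admissible pairs. There is a sequence $\epsilon_n\to0$, depending on $K$, such that for all $t,t'$,
\[
\E\sup|\cR(t)|\le\epsilon_nn^{-1/2},\qquad \E\sup|\cR(t)-\cR(t')|\le\epsilon_nn^{-1/2}|t-t'|^H .
\]
Moreover, $\sup n^{-1}\sum_i|u_i-\psi_i|=o_\PP(1)$.
\end{lemma}

\pf{Lemma \ref{lem:score}}
Let $V$ be a coordinate of $X(t)$ or of $\{X(t)-X(t')\}/|t-t'|^H$. It is Gaussian with $\E V^2\le C$. Put $U_\delta=\ip{X}{\delta}$, and let $\E_n$ denote the empirical mean. We have to show that, uniformly in $V$,
\begin{equation}\label{goal}
\E\sup\big|\E_n[V(u-\psi)]+f_\delta\E[VU_\delta]\big|=o(n^{-1/2}).
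\end{equation}
Let $\Lambda=1+\sup_x|X(x)|+\sup_{x\ne x'}|X(x)-X(x')|/|x-x'|^{H/2}$. By (A1) and Kolmogorov's continuity theorem, all moments of $\Lambda$ are finite. Note that $|U_\delta|\le Kv_n\Lambda$.

In the LS framework, the supremum in \eqref{goal} is at most
\[
Kv_n\sup_x|(\E_n-\E)[VX(x)]|+w_n\E_n|V| .
\]
We may suppose that $\E V^2=1$. Write $X=V\,\E[VX]+X^\perp$, where $X^\perp$ is independent of $V$. Given the $V_i$, the process $\E_n[VX^\perp]$ has the law of $(\E_nV^2/n)^{1/2}X^\perp$. Hence $\E\sup_x|(\E_n-\E)[VX(x)]|\le Cn^{-1/2}$, and \eqref{goal} follows. Also $\E_n|u-\psi|\le Kv_n\E_n\Lambda+w_n$.

In the quantile framework, choose two $w_n^{-1}$-Lipschitz functions $\varphi_-,\varphi_+:\R\to[0,1]$ which equal $\ind_{\{x>0\}}$ for $|x|\ge2w_n$ and satisfy $\varphi_-(x)\le\ind_{\{x>w_n\}}$ and $\varphi_+(x)\ge\ind_{\{x\ge-w_n\}}$. For an admissible pair,
\[
\varphi_-(\ip{X_i}{\delta}-\varepsilon_i)\le\tau-u_i\le\varphi_+(\ip{X_i}{\delta}-\varepsilon_i).
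\]
Let $V_0$ be the positive or the negative part of $V$. Then $V_0(\psi-u)$ lies between the two functions
\[
k_\delta=V_0\{\varphi_\pm(U_\delta-\varepsilon)-\ind_{\{\varepsilon<0\}}\}.
\]
Both have mean $\E[V_0\{F(U_\delta)-\tau\}]+O(w_n)$. Gaussian integration by parts gives $\E[V\{F(U_\delta)-\tau\}]=f_\delta\E[VU_\delta]$. It therefore suffices to prove that $\E\sup_\delta|(\E_n-\E)k_\delta|=o(n^{-1/2})$.

The functions $k_\delta$ and $u-\psi$ vanish outside the event $\mathcal I=\{|\varepsilon|\le(K+2)v_n\Lambda\}$. Since $\PP[\mathcal I]=O(v_n)$, this proves the last assertion of the lemma. Let $Q$ be the empirical measure weighted by $V^2\ind_{\mathcal I}$, and put $\Sigma=\|\Lambda\|_{L_2(Q)}$. Then $\E\Sigma^2=O(v_n)$. For $0<y<1$, the coordinates of $\pm X(x)$, $x\in[0,1]$, are covered in $L_2(Q)$ by $Cy^{-2/H}$ balls of radius $y\Sigma$.

We use the entropy bound for convex hulls \citep[Theorem 2.6.9]{VW}. It states that if a class has an envelope of norm $\Sigma$ and covering numbers at most $Cy^{-a}$ at radius $y\Sigma$, then the logarithm of the covering number of its closed convex hull is at most $C'y^{-2a/(a+2)}$, where $C'$ depends only on $C$ and $a$. Here $a=2/H$, and $U_\delta/(Kv_n)$ belongs to this hull. Moreover,
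\[
(\E_nk_\delta^2)^{1/2}\le\Sigma,\qquad \{\E_n(k_\delta-k_{\delta'})^2\}^{1/2}\le w_n^{-1}\|U_\delta-U_{\delta'}\|_{L_2(Q)} .
\]
So the class $\{k_\delta\}$ has empirical entropy at most $C\{Kv_n/(w_ny)\}^{2/(1+H)}$ at radius $y\Sigma$. Symmetrization and Dudley's inequality give
\[
n^{1/2}\,\E\sup_\delta|(\E_n-\E)k_\delta|=O\big(v_n^{1/2}(v_n/w_n)^{1/(1+H)}\big).
\]
This tends to zero, because $v_n/w_n=v_n^{-H_*}\log n\le v_n^{-1/2}\log n$ and $H>0$.
\fin

\pf{Theorem \ref{th:up}}
Fix $\alpha>0$. For a constant $K\ge1$, put $r=K\lambda_n$ and $m=r\sqrt{\log n}$. Both tend to zero. By Lemma \ref{lem:loss} and Markov's inequality, there is a constant $A$, which depends on $\alpha$ but not on $K$, such that for large $n$, with probability at least $1-\alpha$,
\begin{equation}\label{basic}
L_n(\delta)\ge\frac{f_0}4\|\delta\|_R^2-Ab_nr\qquad\text{for all }\delta\in\cC(r,m).
\end{equation}
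On this event, suppose that $\hd\notin\cC(r,m)$. By convexity, the segment from $0$ to $\hd$ contains a point $\delta\in\cC(r,m)$ such that $L_n(\delta)+\lambda_nD(\delta)\le0$ and either $D(\delta)=m$ or $\|\delta\|_R=r$. In the first case, \eqref{basic} gives $\lambda_n\sqrt{\log n}\le Ab_n$, which is false for large $n$. In the second case, \eqref{basic} and Lemma \ref{lem:geo}(i) give $f_0r/4\le Ab_n+C\lambda_n$, which is false for large $K$.

Thus $\hd\in\cC(r,m)$. Applying \eqref{basic} to $\hd$ gives $\lambda_nD(\hd)\le Ab_nr$, so that $D(\hd)\le Ar$. Consequently, for some $K'$ depending on $\alpha$ and all large $n$,
\begin{equation}\label{local}
\PP\big[\text{every minimizer satisfies }\hd\in\cC(K'\lambda_n,K'\lambda_n)\big]\ge1-\alpha .
\end{equation}
The theorem now follows from Lemma \ref{lem:geo}(ii).
\fin

\pf{Theorem \ref{th:smooth}}
Write $\lambda=v_n$, so that $n^{-1/2}=\lambda^{2-H}$, and put $\hb=\hb_\lambda$ and $e_k=\Delta_k/|\Delta_k|$. We may work on the event in \eqref{local}. Expectations involving $X$ or $\zeta$ are taken with the data held fixed.

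In this proof, let $z_0=0$, $z_s=1$, $z_k=(t_k+t_{k+1})/2$ for $0<k<s$, and $\cJ_k=[z_{k-1},z_k)$. Define $B(\beta)=\TV(\beta)-\int\eta^\top d\mu_\beta$, which is a Bregman distance in the sense of \cite{BO}. By \eqref{parts} and (A5),
\begin{equation}\label{breg}
D(\delta)=B(\beta^0+\delta)+\E[\zeta\ip{X}{\delta}].
\end{equation}
The function $\eta$ is bounded in $C^2$, and $|\eta|^2$ is maximal at each $t_k$. So $1-|\eta(x)|^2$ is of exact order $d_x^2$, and $|\eta(x)-e_k|\le Cd_x$ on $\cJ_k$. For a unit vector $e$, we have $2(1-\eta^\top e)=1-|\eta|^2+|e-\eta|^2$. Therefore, if $e(x)$ is the direction of the jump of $\beta$ at $x$,
\begin{equation}\label{equiv}
C^{-1}B(\beta)\le\sum_{k=1}^s\int_{\cJ_k}\big\{d_x^2+|e(x)-e_k|^2\big\}\,d|\mu_\beta|(x)\le CB(\beta).
\end{equation}

\emph{Step 1: the leading term of the error.} Let $\bar\beta$ start from the value $\beta^0(0)-\lambda a_0/f_0$ and jump by $\Delta_k-\lambda a_k/f_0$ at the grid point nearest to $t_k+\lambda\gamma_k/f_0$. By \eqref{parts} and (A1), the $L_2$ norm of $\ip{X}{\bar\beta-\beta^0}+\lambda\zeta/f_0$ is $O(\lambda^{1+H}+1/g)=o(\lambda)$. By \eqref{equiv}, $B(\bar\beta)=O(\lambda^2)$. Hence, by Lemma \ref{lem:loss} and \eqref{breg}, the value of $L_n+\lambda D$ at $\bar\beta-\beta^0$ is $-\lambda^2\E\zeta^2/(2f_0)+o_\PP(\lambda^2)$. Since $b_n=o(\lambda)$, the same lemma shows that its value at $\hd$ is at least
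\[
\frac{f_0}2\E\big(\ip{X}{\hd}+\lambda\zeta/f_0\big)^2+\lambda B(\hb)-\frac{\lambda^2\E\zeta^2}{2f_0}-o_\PP(\lambda^2).
\]
We compare the two values and use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{first}
B(\hb)=o_\PP(\lambda),\qquad \sup_t\big|f_0R\hd(t)+\lambda\E[\zeta X(t)]\big|=o_\PP(\lambda).
\end{equation}

\emph{Step 2: a competitor with concentrated jumps.} By Lemma \ref{lem:geo}(ii) and integration by parts,
\[
\widetilde\Delta_k\equiv\mu_{\hb}(\cJ_k)=\Delta_k+O(\lambda),\qquad M_k\equiv\int_{\cJ_k}(x-t_k)\,d\mu_{\hb}(x)=O(\lambda).
\]
Let $\pi_k$ be the probability measure, carried by two adjacent grid points, with mean $t_k+e_k^\top M_k/e_k^\top\widetilde\Delta_k$. Define $\tb\in\Sg$ by $\tb(0)=\hb(0)$ and $\mu_{\tb}=\sum_k\widetilde\Delta_k\pi_k$, and put $\td=\tb-\beta^0$. Since $1/g\le\lambda$,
\begin{equation}\label{tilde}
\|\td\|_1=O(\lambda),\qquad B(\tb)=O(\lambda^2).
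\end{equation}
Put $\nu=\hb-\tb$, $B_*=B(\hb)+B(\tb)$ and $\mu_*=|\mu_{\hb}|+|\mu_{\tb}|$. The mass of $\mu_*$ is at most $C$, and $\int d_x^2\,d\mu_*\le CB_*$.

By construction, $\nu$ vanishes at every $z_k$, and the vector $\int_{\cJ_k}(x-t_k)\,d\mu_\nu$ is orthogonal to $e_k$. The component of a unit vector $e$ orthogonal to $e_k$ has norm at most $|e-e_k|$. So, by \eqref{equiv}, this vector has norm at most $CB_*$. For any bounded function $G$, integration by parts gives
\[
\ip{G}{\nu}=-\sum_k\int_{\cJ_k}\Big(\int_{t_k}^xG\Big)^\top d\mu_\nu(x).
\]
It follows that $\|\nu\|_1\le C\int d_x\,d\mu_*\le CB_*^{1/2}$, and that
\begin{equation}\label{moment}
|\ip{G}{\nu}|\le CB_*\max_k|G(t_k)|+\sum_k\int_{\cJ_k}\Big|\int_{t_k}^x\{G(y)-G(t_k)\}\,dy\Big|\,d\mu_*(x).
\end{equation}
In particular, $|\ip{G}{\nu}|\le C\|G\|_{C^1}B_*$. In view of \eqref{tilde}, it remains to prove that $B_*=O_\PP(\lambda^2)$.

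\emph{Step 3: the mean score at the competitor.} Put $\Gamma=\lambda^{-1}f_{\td}R\td+\E[\zeta X]$. Applying \eqref{moment} to the rows of $R(t,\cdot)$ gives $\sup_t|R\nu(t)|\le CB_*=o_\PP(\lambda)$. With \eqref{first}, this shows that $\sup_t|\Gamma(t)|=o_\PP(1)$. By \eqref{tilde} and (A5), $\Gamma$ is the integral of $R(\cdot,x)$ against a vector measure of bounded variation. Since $R$ is continuously differentiable, the functions $\Gamma'$ are equicontinuous. Hence $\|\Gamma\|_{C^1}=o_\PP(1)$, and $\ip{\Gamma}{\nu}=o_\PP(1)B_*$.

\emph{Step 4: comparison of the criteria.} Choose $u_i\in\partial\ell(\varepsilon_i-\ip{X_i}{\td})$. By \eqref{tilde}, the pair $(\td,u)$ is admissible for a suitable $K$. By convexity, $L_n(\hd)-L_n(\td)\ge-\ip{G_u}{\nu}$. The optimality of $\hd$, together with \eqref{breg} and \eqref{score}, then gives
\begin{equation}\label{compare}
\lambda\{B_*-2B(\tb)\}\le\ip{\xi+\cR}{\nu}-\lambda\ip{\Gamma}{\nu}.
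\end{equation}
With the supremum taken over the admissible pairs, let
\[
\Omega(h)=\sum_k\int_{\cJ_k\cap\{d_y\le h\}}\sup\big|(\xi+\cR)(y)-(\xi+\cR)(t_k)\big|\,dy .
\]
By (A1) and Lemma \ref{lem:score}, $\E\Omega(h)\le Cn^{-1/2}h^{1+H}$ for large $n$. For $A\ge1$, put $\Theta=\sum_{j\ge0}\Omega(2^jA\lambda)/(2^jA\lambda)^2$. Since $H<1$,
\[
\E\Theta\le Cn^{-1/2}(A\lambda)^{H-1}=CA^{H-1}\lambda .
\]
Since $\Omega$ is nondecreasing, $\Omega(h)\le\Theta(4h^2+A^2\lambda^2)$ for all $h$. By \eqref{moment},
\[
|\ip{\xi+\cR}{\nu}|\le O_\PP(n^{-1/2})B_*+C\Theta(B_*+A^2\lambda^2).
\]
For large $A$, we have $C\Theta\le\lambda/2$ with probability as close to one as we wish. Then \eqref{compare} gives $\{1/2-o_\PP(1)\}B_*\le2B(\tb)+A^2\lambda^2/2$. Therefore $B_*=O_\PP(\lambda^2)$.
\fin

\pf{Theorem \ref{th:low}}
For a function $G$, put $\nabla_hG(t)=\int_{t-h}^t\{G(x)-G(x+h)\}\,dx$. Let $\hb$ minimize \eqref{fused} for some $\lambda\ge0$. The optimality conditions provide $u_i\in\partial\ell(Y_i-\ip{X_i}{\hb})$ such that
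\[
\ip{G_u}{\beta-\hb}\le\lambda\{\TV(\beta)-\TV(\hb)\}\qquad\text{for all }\beta\in\Sg .
\]
Suppose that $\hb$ has a jump with unit direction $y$ at $\widehat t$, and that $\widehat t\pm h$ are grid points in $(0,1)$. Moving half of this jump to $\widehat t-h$ and half to $\widehat t+h$ does not increase $\TV$. Hence
\begin{equation}\label{split}
y^\top\nabla_hG_u(\widehat t\,)\le0 .
\end{equation}
This condition does not involve $\lambda$. We show that it fails if $\hb$ is too close to $\beta^0$.

Put $h_j=2^j\lceil gv_n\rceil/g$ for $1\le j\le J$, where $J$ is fixed. Since $gv_n\ge1$, we have $2^jv_n\le h_j\le2^{j+1}v_n$. We have $\widehat\sigma^2\to\sigma^2=\E\psi_1^2>0$ in probability. Write $\xi=n^{-1/2}\widehat\sigma X^*$, where $X^*$ has the law of $X$, and define
\[
N_j=h_j^{-1-H}\nabla_{h_j}X^*(t_1).
\]
We claim that, if $J$ is large enough, then for all large $n$,
\begin{equation}\label{hull}
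\PP\Big[\min_{|y|=1}\ \max_{j\le J}\ y^\top N_j\ge2\Big]\ge1-\alpha/2 .
\end{equation}
By (A1), $\E|N_j|^2\le C$. Let $|y|=1$. Any variable of the form $y^\top N_j+\sum_{i<j}y_i^\top N_i$ equals $\ip{X^*}{\delta}$, where $\delta=-h_j^{-1-H}y$ on $(t_1+h_j/2,t_1+h_j)$. Apply (A2) with $\phi=y\chi(4(\cdot-t_1)/h_j-3)$, which is supported in this interval. By \eqref{scale}, we get $\|\delta\|_R\ge1/C$. Hence, given $N_1,\dots,N_{j-1}$, the vector $N_j$ is Gaussian with covariance eigenvalues in $[1/C,C]$. Its conditional mean $\bar N_j$ satisfies $\E|\bar N_j|^2\le C$.

Consider the $2p$ balls of radius one centered at $\pm3\sqrt p$ times the coordinate vectors. When $|\bar N_j|\le A$, the conditional probability that $N_j$ falls in a given ball is at least some $\pi_A>0$. By Markov's inequality, at least $J/2$ indices satisfy $|\bar N_j|\le A$, except with probability $2C/A^2$. By successive conditioning, the probability that some ball contains no $N_j$ is at most
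\[
2C/A^2+2p(1-\pi_A)^{J/2}.
\]
Choose first $A$ and then $J$ so that this is at most $\alpha/2$. A unit vector has a coordinate of modulus at least $p^{-1/2}$, so \eqref{hull} follows.

Suppose now that $\|\hb-\beta^0\|_1\le cv_n$, and put $a=2cv_n/\|\Delta_1\|_1$. We take $c\le1$ so small that $a\le v_n$. Then $\hb$ has a jump at some $\widehat t$ with $|\widehat t-t_1|\le a$, since otherwise its error would be at least $a\|\Delta_1\|_1=2cv_n$. The pair $(\hb-\beta^0,u)$ is admissible with $K=1$. By \eqref{score},
\[
\big|n^{1/2}h_j^{-1-H}\nabla_{h_j}G_u(\widehat t\,)-\widehat\sigma N_j\big|\le T_{1j}+T_{2j}+T_{3j},
\]
with the following three bounds, none of which depends on $\lambda$ or on $\hb$.
\begin{itemize}
\item The term $T_{1j}$ accounts for the replacement of $\widehat t$ by $t_1$. It is $n^{1/2}h_j^{-1-H}$ times the integral of $|\xi(x)-\xi(x+h_j)|$ over the points within distance $a$ of $t_1$ or of $t_1-h_j$. Thus $\E T_{1j}\le Ca/h_j\le Cc$.
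\item The term $T_{2j}=Ccn^{1/2}v_nh_j^{H_*}\le C2^Jc$ comes from \eqref{bias}.
\item The term $T_{3j}=n^{1/2}h_j^{-1-H}\int_{t_1-2h_j}^{t_1+h_j}\sup|\cR(x)-\cR(x+h_j)|\,dx$ has mean at most $3\epsilon_n$, by Lemma \ref{lem:score}.
\end{itemize}
For $c$ small and $n$ large, the sum of these $3J$ terms is less than $\widehat\sigma$ with probability at least $1-\alpha/2$. If the event in \eqref{hull} also occurs, then \eqref{split} fails for one of the $h_j$. This is a contradiction.
\fin

\pf{Theorem \ref{th:barrier}}
We construct one data set for each of many locations, all from the same curves and errors. The monotonicity of $\partial P_n$ will show that only a small proportion of them can lead to an accurate estimate.

\emph{Step 1: the data sets.} Put $\Delta=\Delta_1$, $h=\lceil gv_n\rceil/g\in[v_n,2v_n]$, $N=\lfloor\kappa'/h\rfloor$ and $\gamma=n^{-1/2}h^{1+H}$. Let $x_j=t_1+jh$. For $0\le j\le N$, define $\beta^j=\beta^{(x_j)}$ and
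\[
\phi_j=h^H\chi'\big((\cdot-x_j)/h\big)\,\Delta/|\Delta|^2 .
\]
For $j<k$, we have $\beta^j-\beta^k=\Delta\ind_{(x_j,x_k]}$, and therefore
\begin{equation}\label{bump}
\ip{\phi_j}{\beta^j-\beta^k}=-h^{1+H},\qquad \ip{\phi_k}{\beta^j-\beta^k}=h^{1+H}.
\end{equation}
The $j$th data set is
\[
X_i^j=X_i+n^{-1/2}\,\mathrm{sgn}(\varepsilon_i)\,\phi_j,\qquad Y_i^j=\ip{X_i^j}{\beta^j}+\varepsilon_i,\qquad i=1,\dots,n .
\]
Let $0<c\le1$. Call $j$ \emph{good} if, for this data set, \eqref{convex} has a minimizer $\beta^j+\delta^j$ with $\|\delta^j\|_1\le cv_n$.

By (A2) and \eqref{scale}, the Cameron--Martin norm of $\phi_j$ is at most $C$. Given the errors, the vector $(X_i^j)_{i\le n}$ is thus a shift of $(X_i)_{i\le n}$ of Cameron--Martin norm at most $C$. The likelihood ratio of the two laws has a bounded second moment. Let $p_j$ be the probability in the statement of the theorem for $t=x_j$. The Cauchy--Schwarz inequality gives
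\begin{equation}\label{contig}
p_j\le C\,\PP[j\text{ is good}]^{1/2}.
\end{equation}

\emph{Step 2: monotonicity.} Let $j$ be good. Its residuals are $\varepsilon_i-\ip{X_i}{\delta^j}-\theta_i^j$, where
\[
|\theta_i^j|\le n^{-1/2}|\ip{\phi_j}{\delta^j}|\le Cc\gamma .
\]
This is at most $w_n$ for large $n$. Since the loss is finite everywhere, the sum rule for subdifferentials applies. It provides subgradients $u_i^j$ of $\ell$ at these residuals such that, as a linear form on $\Sg$,
\[
G^j+n^{-1/2}\vartheta_j\phi_j\in\partial P_n(\beta^j+\delta^j),\qquad\text{where } G^j=G_{u^j},\quad \vartheta_j=\frac1n\sum_{i=1}^nu_i^j\,\mathrm{sgn}(\varepsilon_i).
\]
The pair $(\delta^j,u^j)$ is admissible with $K=1$. Put $c_0=\E|\psi_1|>0$, and note that $\psi_i\,\mathrm{sgn}(\varepsilon_i)=|\psi_i|$ almost surely. By Lemma \ref{lem:score}, there is an event $\mathcal E_n$, of probability tending to one, on which $\vartheta_j\ge3c_0/4$ and $n^{-1}\sum_i|u_i^j|\le2c_0$ for all good $j$. We work on this event.

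Let $j<k$ be good. Since $\partial P_n$ is monotone,
\begin{equation}\label{mono}
\big\langle G^j-G^k+n^{-1/2}(\vartheta_j\phi_j-\vartheta_k\phi_k),\ \beta^j-\beta^k+\delta^j-\delta^k\big\rangle\ge0 .
\end{equation}
Since $\partial\ell$ is monotone, $(u_i^j-u_i^k)\ip{X_i}{\delta^j-\delta^k}\le|u_i^j-u_i^k|\,|\theta_i^j-\theta_i^k|$. Averaging over $i$ gives $\ip{G^j-G^k}{\delta^j-\delta^k}\le Cc\gamma$. The terms of \eqref{mono} which pair $\phi_j$ or $\phi_k$ with $\delta^j-\delta^k$ are also at most $Cc\gamma$. By \eqref{bump}, if $c$ is small enough,
\begin{equation}\label{drift}
\int_{x_j}^{x_k}\Delta^\top(G^j-G^k)\,dx\ge(\vartheta_j+\vartheta_k)\gamma-Cc\gamma\ge c_0\gamma .
\end{equation}

\emph{Step 3: regularity of the scores.} For good $j$ and $0\le l\le N$, put $A_j(l)=\int_{x_l}^{x_{l+1}}\Delta^\top(G^j-\xi)\,dx$. By \eqref{score} and \eqref{bias}, we have $|A_j(0)|\le\varrho_0$ and $|A_j(l)-A_j(l-1)|\le\varrho_l$, where
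\begin{align*}
\varrho_0&=Ccv_nh+|\Delta|\int_{x_0}^{x_1}\sup|\cR(x)|\,dx,\\
\varrho_l&=Ccv_nh^{1+H+H_*}+|\Delta|\int_{x_{l-1}}^{x_l}\sup|\cR(x+h)-\cR(x)|\,dx,\qquad 1\le l\le N.
\end{align*}
These bounds do not depend on $j$. Since $v_nh^{H_*}\le2n^{-1/2}$, Lemma \ref{lem:score} gives $\E\varrho_l\le C(c+\epsilon_n)\gamma$ for $l\ge1$. It also gives $\E\varrho_0\le C(c+\epsilon_n)v_n^2$. Now $N\gamma$ is of order $v_n^{1+H+H_*}$, which is at least $v_n^2$. So $\varrho=\sum_{l=0}^N\varrho_l$ satisfies
\begin{equation}\label{rho}
\E\varrho\le C(c+\epsilon_n)N\gamma,\qquad |A_j(l)|\le\varrho\ \text{ for all good $j$ and all $l$}.
\end{equation}

\emph{Step 4: summation.} For good $j<k$, relation \eqref{drift} gives
\[
c_0\gamma\le\sum_{l=j}^{k-1}\{A_j(l)-A_k(l)\}\le(k-j)\Big\{A_j(j)-A_k(k)+\sum_{l=j+1}^k\varrho_l\Big\}.
\]
Divide by $k-j$ and sum over the pairs of consecutive good indices. The right-hand side telescopes, and its sum is at most $3\varrho$. Let $N_*$ be the number of good indices. The gaps $k-j$ add up to at most $N$, so the sum of their inverses is at least $(N_*-1)_+^2/N$. Hence, on $\mathcal E_n$,
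\[
c_0\gamma\,(N_*-1)_+^2\le3N\varrho .
\]
With \eqref{rho}, this gives $\E N_*/(N+1)\le Cc^{1/2}+o(1)$. By \eqref{contig}, $\min_jp_j\le Cc^{1/4}+o(1)$. No constant depends on $P_n$, so the theorem follows by taking $c$ small.
\fin

\pf{Theorem \ref{th:merge}}
By Theorem \ref{th:up},
\[
\sup_{d_t\ge l_n}|\hb(t)-\beta^0(t)|=O_\PP(b_nl_n^{-2})=o_\PP(1/\log n).
\]
Hence, with probability tending to one, every $t_k$ is marked and every marked point satisfies $d_t\le2l_n$. On this event and for large $n$, we have $\check s=s$, $|y_k-t_k|\le2l_n$ and $d_{z_k}\ge\kappa$.

By \eqref{local} and Lemma \ref{lem:geo}(ii), both $\hb(z_k)-\beta^0(z_k)$ and $\int_{z_{k-1}}^{z_k}(\hb-\beta^0)$ are $O_\PP(b_n)$. The vector \eqref{area} therefore equals $(t-t_k)\Delta_k+O_\PP(b_n)$, uniformly in $t$. Since $t_k$ is one of the candidate grid points, $|\check t_k-t_k|=O_\PP(b_n)$.

The levels and the jump locations of $\check\beta$ are thus all within $O_\PP(b_n)$ of those of $\beta^0$, which gives the $L_1$ bound. Finally, $\check t_k-t_k$ is a multiple of $1/g$. If $gb_n\to0$, it is zero with probability tending to one.
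\fin

\end{document}
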